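# A Short Proof of Identifiability for Sparse Causal Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Telling direct causal effects from latent confounding is hard when all noise is Gaussian. Kaltenpoth & Vreeken (2023a) state that a post-nonlinear Gaussian model with hidden confounders is identifiable under four assumptions. Their proof combines tetrad constraints with two external identifiability theorems. We give an elementary three-step proof that needs neither theorem and drops the fourth assumption. The key observation is that the first three assumptions rule out every edge between observed variables, so that the remaining parameters can be read off a covariance matrix. In the nonlinear case we take covariances on the Gaussian scale, as the original proof does. We show that the theorem is false for the covariances of the transformed variables, and also false under the natural weakening of its tetrad assumption. Finally, we prove a variant that allows edges between observed variables.

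## 1. Introduction

A causal model can be learned from observational data only if no competing model produces the same distribution. Hidden common causes make such competitors plentiful, since a correlation may come from an edge, from a confounder, or from both. Guarantees of identifiability are therefore valuable, and so is knowing exactly why they hold.

Theorem 1 of Kaltenpoth & Vreeken (2023a) is one such guarantee. It concerns a sparse linear Gaussian model with latent confounders, observed through a monotone transformation of each coordinate. Its proof passes to the Gaussian model, seeks a conditionally independent quadruple for each effect of a confounder, and recognizes these quadruples by their tetrad constraints. It then obtains the edges between observed variables from the theorems of Peters & Bühlmann (2014) in the linear case and Peters et al. (2014) in the nonlinear case.

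In this paper, we give a simpler proof. A count of edges shows that the assumptions leave no edges between observed variables at all. What remains is a factor model, whose loadings have explicit formulas. The linear and nonlinear cases are treated together, and no external identifiability result is used.

One may suspect that this only exploits the wording of an assumption. We therefore examine the natural alternative readings and show that they make the theorem false. We then give a condition under which edges between observed variables can be admitted.

We sketch the arguments in Section 3. The complete proof of the main theorem is Appendix A, which depends on none of our other results. Those are proved in Appendix B.

## 2. Preliminaries

We first fix notation and then recall the model and the question.

### 2.1. Notation

The observed variables are $X=(X_1,\dots,X_m)^\top$ and the latent ones are $Z=(Z_1,\dots,Z_l)^\top$. We refer to observed nodes by their indices. Every node counts as its own ancestor. An observed node is a *pure child* of $Z_j$ if $Z_j$ is its only parent. A *quadruple* is a set of four distinct observed nodes. It is *independent given $Z$* if its four variables are mutually independent conditional on $Z$. Primes mark the quantities of a second model.

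### 2.2. The Causal Model

The model of Kaltenpoth & Vreeken (2023a) is

$$
Y_i=\sum_k a_{ki}Y_k+\sum_j b_{ij}Z_j+\epsilon_i,\qquad X_i=\tau_i(Y_i). \tag{1}
$$

The $Z_j$ and $\epsilon_i$ are independent centered Gaussians with positive variances, $A=(a_{ki})$ is acyclic, and each $\tau_i$ is continuous and strictly monotone. With $B^\top=(b_{ij})$ and $C=(I-A)^{-1}$, this reads $X=\tau(C^\top(B^\top Z+\epsilon))$.

The non-zero coefficients define a directed acyclic graph (DAG) $G$. We keep the standing assumption of the original that $P(X,Z)$ is faithful to $G$, so its conditional independences are exactly the d-separations of $G$.

We write $\Sigma=(\sigma_{rs})$ for the covariance matrix of $Y$. In the linear case $\tau=\mathrm{id}$, this is the covariance matrix of $X$. Nodes $r,s$ are *correlated* if $\sigma_{rs}\neq0$. The *tetrad products* of a quadruple $\{i,k,u,v\}$ are

$$
\sigma_{ik}\sigma_{uv},\qquad \sigma_{iu}\sigma_{kv},\qquad \sigma_{iv}\sigma_{ku}.
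$$

**Problem Statement.** *Show that $P(X)$ determines $A$, $B$ and $C$ up to trivial indeterminacies.*

The trivial indeterminacies are permutations and rescalings of the columns of $Q=(C^\top B^\top\;\; C^\top)$. If $\tau$ is unknown and not normalized, the unit of each $Y_i$ is also arbitrary, because replacing $Y_i$ by $d_iY_i$ and $\tau_i$ by $\tau_i(\cdot/d_i)$ leaves $X$ unchanged. Corollary 2 of the original fixes this unit by requiring $\tau_i(1)=1$. We keep track of it explicitly.

## 3. Theory

We begin with the main theorem, then consider other readings of its assumptions, and end with a variant that allows observed edges.

### 3.1. Identifiability

Consider five pure children of one confounder $Z$, and add the edge $1\to2$. Nodes 3 and 4 are still linked to nodes 1 and 2 only through $Z$, so

$$
\sigma_{13}\sigma_{24}=\sigma_{14}\sigma_{23},
$$

whatever the weight of the new edge. Two tetrad products thus agree on a quadruple that is not independent given $Z$. Our proof shows that this happens in every sufficiently sparse graph with an observed edge.

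The assumptions of Kaltenpoth & Vreeken (2023a) are as follows.

**Assumption 1.** *The observed nodes split into blocks $S_1,\dots,S_l$, each of size at least four, with $b_{ij}\neq0$ whenever $i\in S_j$.*

We call an edge into a node of $S_j$ *extra* if it does not start at $Z_j$.

**Assumption 2.** *Each block $S_j$ receives at most $|S_j|-4$ extra edges.*

**Assumption 3.** *If a quadruple is not independent given $Z$, then no two of its tetrad products are equal.*

The original writes this as a single inequality required for all distinct indices, and hence for every ordering of the quadruple.

**Assumption 4.** *The model is linear with equal variances of the $\epsilon_i$, or every $\tau_i$ has a nowhere vanishing second derivative.*

We prove their theorem without this last assumption.

**Theorem 1** (Identifiability)**.** *Let two models of the form (1) satisfy Assumptions 1–3 and induce the same $P(X)$. Then $l=l'$, $A=A'=0$, $C=C'=I$, and*

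$$
B'^\top=D\,B^\top\Pi\Lambda .
$$

*Here $\Pi$ is a permutation matrix, $\Lambda$ is invertible and diagonal, and $D=\mathrm{diag}(d_i)$ is the change of units given by $\tau_i'(d_iy)=\tau_i(y)$. If $\tau_i(1)=\tau_i'(1)$ for all $i$, then $D=I$. This is so in the linear case, for known $\tau$, and for normalized $\tau$.*

*Proof Sketch.* Take the first node with an observed parent. Its block contains two pure children that are not its parents, and these violate Assumption 3 as in the example. So $A=0$. The zeros of $\Sigma$ then reveal the pure children, and their covariances give $B$. Matching quantiles removes $\tau$. The full proof is in Appendix A. □

In particular, for a graph that satisfies Assumptions 1 and 2 and has an observed edge, Assumption 3 never holds. This corrects the remark in the original that it holds almost surely.

### 3.2. Other Readings of Assumption 3

In the nonlinear case, the wording of the original assumption can be taken to refer to the covariances of $X$, although its proof applies it to those of $Y$. Under that reading the theorem is false.

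**Proposition 2** (Transformed Covariances)**.** *There are two faithful nonlinear models with the same $P(X)$ that satisfy Assumptions 1, 2 and 4, satisfy Assumption 3 for the covariances of $X$, and orient an observed edge in opposite directions.*

*Proof Sketch.* In the five-node example, the edge $1\to2$ can be reversed without changing $(Y,Z)$. Taking $\tau_i=\exp$ separates the tetrad products. □

The nonlinearity of $\tau$ cannot orient the edge because the relation between $Y_1$ and $Y_2$ given $Z$ remains linear and Gaussian. This is a known exception to post-nonlinear identifiability (Zhang & Hyvärinen, 2009).

Alternatively, one could forbid only the simultaneous equality of all three products.

**Assumption 3′.** *Every quadruple whose three tetrad products are equal is independent given $Z$.*

This permits observed edges, but the theorem then fails even for linear models with generic weights.

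**Proposition 3** (Weak Tetrad Assumption)**.** *There is a graph satisfying Assumptions 1 and 2 with the following property. For almost all edge weights, the linear model with unit variances has the same $P(X)$ as a second such model. Both are faithful and satisfy Assumptions 3′ and 4, and they are not related by a trivial indeterminacy.*

*Proof Sketch.* Let a node of $S_2$ be a child of $Z_1$ and of every node in $S_1$. The part of $Z_1$ that cannot be predicted from $S_1$ affects only this node, so its sign can be flipped. □

The original proof asserts that each child of $Z_j$ forms a conditionally independent quadruple with three nodes of $S_j$. This graph shows that Assumption 2 alone does not guarantee that.

### 3.3. Identifiability with Observed Edges

To admit observed edges, we assume that the missing quadruples exist. The tetrad assumption can then be weakened further. Let $T_j$ be the set of observed nodes whose only latent ancestor is $Z_j$.

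**Assumption 3″.** *If a quadruple has at least three nodes in one $T_j$, and its tetrad products are equal and non-zero, then it is independent given $Z$.*

**Assumption 5.** *For all $i$ and $j$, at least three pure children of $Z_j$ are not ancestors of $i$.*

**Lemma 4.** *Let a graph satisfy Assumptions 1 and 2. Then Assumption 3″ holds for almost all edge weights. Assumption 5 holds if no observed edge joins two different blocks, and in particular if $l=1$ or $A=0$.*

**Theorem 5** (Identifiability with Observed Edges)**.** *Let two models satisfy Assumptions 1, 2, 3″ and 5 and induce the same $P(X)$. Then $l=l'$, and up to the units of $Y$ and the order and scale of $Z$, they induce the same $P(Y,Z)$. Their graphs are therefore Markov equivalent. If both are linear with equal variances of the $\epsilon_i$, then $A=A'$ and $B'^\top=B^\top\Pi\Lambda$.*

*Proof Sketch.* The zeros of $\Sigma$ reveal the sets $T_j$, and the quadruples of Assumption 5 give $\mathrm{cov}(Y,Z)$. With equal variances, repeatedly choosing a node of least conditional variance yields a causal order. □

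The models of Proposition 2 satisfy these assumptions, so in the nonlinear case Markov equivalence cannot be improved to equality.

## 4. Related Work

The closest work is that of Kaltenpoth & Vreeken (2023a), to whom the model and the statement we reprove are due. Their companion paper treats the linear case by the same quadruple argument (Kaltenpoth & Vreeken, 2023b). We know of no proof by another route. Theorem 5 follows their strategy under an added hypothesis.

Most of our tools are known. Tetrad constraints and their graphical meaning are developed by Spirtes et al. (2000) and Silva et al. (2006). Computing a loading from three indicators is classical (Anderson & Rubin, 1956). Our test for pure children is that of Kim & Zhou (2023, Lemmas 3.2 and 4.3), and Markham & Grosse-Wentrup (2020) also relate latent causes to cliques. Removing monotone transformations through the marginals is standard for Gaussian copulas (Liu et al., 2009). The variance ordering in Theorem 5 is due to Chen et al. (2019). We prove each of these facts where we use it. What we add to the proof of Theorem 1 is the observation that its assumptions force $A=0$.

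Among negative results, Proposition 2 is an instance of covered edge reversal (Chickering, 1995). Proposition 3 is close to the counterexample of D'Amour (2019), in which an outcome depends on a confounder and on all of its other children.

Under other assumptions, Leung et al. (2016) and Barber et al. (2022) study identifiability of the parameters when the graph is known. For unknown graphs, Yu & Honorio (2026) use a sparse plus low-rank decomposition of the precision matrix, while Asiaee et al. (2026) identify sparsest representations up to algebraic equivalence.

## 5. Conclusion

We proved the identifiability theorem of Kaltenpoth & Vreeken (2023a) using a count of edges, two covariance formulas, and a comparison of quantiles. The proof also shows the theorem's scope: its assumptions describe monotonically transformed factor models. The two natural readings that admit observed edges make it false. With Assumption 5, such edges are identifiable in the linear equal-variance case, and the graph is identifiable up to Markov equivalence in general. How far Assumption 5 can be relaxed remains open.

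## A. Proof of the Main Theorem

*Proof of Theorem 1.* Scale every $Z_j$ to unit variance. By Assumption 2, at least four nodes of $S_j$ receive no extra edge, so $Z_j$ has at least four pure children. If a pure child $u$ of $Z_j$ is not an ancestor of $r$, then $\epsilon_u$ is independent of $Y_r$, and therefore

$$
\sigma_{ru}=b_{uj}\,\mathrm{cov}(Y_r,Z_j). \tag{2}
$$

**Step 1: $A=0$.** Suppose not. Let $k\in S_j$ be the first node in a topological order that has an observed parent, say $i$. By this choice, every observed ancestor of $i$ or $k$ is either $k$ or a parent of $k$.

Charge each parent of $k$ in $S_j$ to its edge into $k$. Charge each other non-pure node of $S_j\setminus\{k\}$ to an extra edge into that node. These are distinct extra edges, so at most $|S_j|-4$ nodes are charged. Hence $S_j\setminus\{k\}$ contains two pure children $u,v$ that are not parents of $k$. By (2),

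$$
\sigma_{iu}\sigma_{kv}=b_{uj}b_{vj}\,\mathrm{cov}(Y_i,Z_j)\,\mathrm{cov}(Y_k,Z_j)=\sigma_{iv}\sigma_{ku}.
$$

But $\mathrm{cov}(Y_i,Y_k\mid Z)=a_{ik}\mathrm{var}(\epsilon_i)\neq0$, so $\{i,k,u,v\}$ violates Assumption 3.

**Step 2: $\Sigma$ determines $B$.** Since $A=0$, faithfulness implies that two nodes are correlated exactly when they share a parent. The nodes correlated with a pure child of $Z_j$ are children of $Z_j$, so they are pairwise correlated. A non-pure node has at least two parents and is correlated with a pure child of each, and those children are uncorrelated. Thus $\Sigma$ tells us which nodes are pure children. Two of them have the same parent exactly when they are correlated, which gives $l$ and the pure children of each $Z_j$, up to the order of the $Z_j$.

For distinct pure children $u,v,w$ of $Z_j$, Eq. (2) yields

$$
b_{uj}^2=\frac{\sigma_{uv}\sigma_{uw}}{\sigma_{vw}},\qquad b_{rj}=\frac{\sigma_{ru}}{b_{uj}}\quad\text{for all } r\neq u.
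$$

This determines column $j$ of $B^\top$ up to sign, and completes the linear case.

**Step 3: Removing $\tau$.** Choose $d_i$ with $d_i^2=\sigma'_{ii}/\sigma_{ii}$, with the sign that makes $y\mapsto\tau_i'(d_iy)$ monotone in the same direction as $\tau_i$. Both functions carry the law of $Y_i$ to the law of $X_i$. Comparing quantiles gives $\tau_i'(d_iy)=\tau_i(y)$ for all $y$.

Hence $\tau(D^{-1}Y')=\tau'(Y')$ has the law of $\tau(Y)$, and so $D^{-1}Y'$ has the law of $Y$. Its loadings are $D^{-1}B'^\top$, and Step 2 gives $D^{-1}B'^\top=B^\top\Pi\Lambda$. Finally, if $\tau_i(1)=\tau_i'(1)$, then $\tau_i'(d_i)=\tau_i'(1)$, so $d_i=1$. □

## B. Proofs of the Remaining Results

Throughout, the $Z_j$ have unit variance. The two counterexamples use the following standard facts.

1. For a fixed DAG, Lebesgue-almost all linear Gaussian parameters are faithful (Spirtes et al., 2000, Theorem 3.2). Dividing each variable by the standard deviation of its noise shows that the same holds for almost all edge weights when the noise variances equal one.
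2. DAGs with the same skeleton and the same v-structures have the same d-separations (Verma & Pearl, 1990).

*Proof of Proposition 2.* Take $l=1$, unit variances, $\tau_i=\exp$, and

$$
Y_1=Z+\epsilon_1,\qquad Y_2=3Y_1-Z+\epsilon_2,\qquad Y_u=uZ+\epsilon_u\quad(u=3,4,5).
$$

Assumptions 1, 2 and 4 hold. We have $\sigma_{12}=5$, and $\sigma_{rs}=rs$ for all other pairs of distinct nodes. The quadruples that are not independent given $Z$ are $\{1,2,u,v\}$ with $3\le u<v\le5$.

The covariances of $X$ are $\mathrm{cov}(X_r,X_s)=E[X_r]E[X_s](e^{\sigma_{rs}}-1)$. Up to a common positive factor, their tetrad products on such a quadruple are

$$
(e^5-1)(e^{uv}-1),\qquad(e^u-1)(e^{2v}-1),\qquad(e^v-1)(e^{2u}-1).
$$

Each lies between $0.9\,e^n$ and $e^n$, where $n$ is respectively $5+uv$, $u+2v$ and $2u+v$. These integers are strictly decreasing, so the products are distinct. On the Gaussian scale, $\sigma_{12}\sigma_{uv}=5uv\neq2uv=\sigma_{1u}\sigma_{2v}$, so Assumptions 3′ and 3″ hold as well.

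All these inequalities survive small perturbations, so by the first fact we may perturb the weights to make the model faithful. If $\tau_i$ is required to map onto $\mathbb R$, we may likewise replace it by $e^y+\delta y$ for small $\delta>0$.

Now write $Y_1=\lambda_1Z+\epsilon_1$ and $Y_2=\lambda_2Z+\eta$, where $\eta=a_{12}\epsilon_1+\epsilon_2$. Regression gives $\epsilon_1=c\eta+\epsilon_1'$ with $\epsilon_1'$ independent of $\eta$. Then

$$
Y_2=\lambda_2Z+\eta,\qquad Y_1=cY_2+(\lambda_1-c\lambda_2)Z+\epsilon_1'
$$

describes the same vector $(Y,Z)$ with the edge reversed. The two graphs have the same skeleton and no v-structures. The distribution is therefore faithful to the second graph too, and in particular none of the new coefficients vanishes. All the assumptions checked above carry over. □

*Proof of Proposition 3.* Let $S_1=\{1,\dots,4\}$, $S_2=\{5,\dots,13\}$ and $W=(Y_1,\dots,Y_4)^\top$. With unit variances and $a,b\in\mathbb R^4$, set

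$$
\begin{aligned}
Y_i&=b_iZ_1+\epsilon_i &&(i\le4),\\
Y_5&=a^\top W+\beta Z_1+\gamma_5Z_2+\epsilon_5,\\
Y_i&=\gamma_iZ_2+\epsilon_i &&(i\ge6).
\end{aligned}
$$

The blocks receive zero and five extra edges, so Assumptions 1 and 2 hold.

A quadruple that is not independent given $Z$ has the form $\{i,5,u,v\}$ with $i\le4$ and $u<v$. For almost all weights, two of its products differ:

- If $u,v\ge6$, then $\sigma_{i5}\sigma_{uv}\neq0=\sigma_{iu}\sigma_{5v}$.
- If $u\le4$ and $v\ge6$, then $\sigma_{iu}\sigma_{5v}\neq0=\sigma_{i5}\sigma_{uv}$.
- If $u,v\le4$, then $\sigma_{i5}\sigma_{uv}-\sigma_{u5}\sigma_{iv}=b_v(a_ib_u-a_ub_i)\neq0$.

So almost all weights give a faithful model satisfying Assumption 3′.

Let $h=b/(1+\|b\|^2)$ and $R=Z_1-h^\top W$. Since $\mathrm{cov}(W,R)=b-(bb^\top+I)h=0$, the centered Gaussian $R$ is independent of $(W,Z_2,\epsilon_5,\dots,\epsilon_{13})$. Moreover,

$$
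Y_5=(a+\beta h)^\top W+\beta R+\gamma_5Z_2+\epsilon_5 .
$$

The map $(a,\beta)\mapsto(a+2\beta h,-\beta)$ changes only the sign of the term $\beta R$, so it preserves the law of $Y$. It also preserves Lebesgue measure on the weights. Hence, for almost all weights, both models are faithful and satisfy Assumption 3′.

The only column of $Q$ with support $\{1,5\}$ has entries $(1,a_1)$ in the first model and $(1,a_1+2\beta h_1)$ in the second. These are not proportional. □

*Proof of Lemma 4.* Fix $j$, and write $\lambda_r=\mathrm{cov}(Y_r,Z_j)$ and $\omega_{rs}=\mathrm{cov}(Y_r,Y_s\mid Z)$. Then

$$
\sigma_{rs}=\lambda_r\lambda_s+\omega_{rs}\qquad\text{whenever } r\in T_j \text{ or } s\in T_j. \tag{3}
$$

Fix $A$ and the noise variances. The $\omega_{rs}$ are then constants, and the $\lambda_r$ are linear forms in the weights of the edges leaving $Z_j$. The set $T_j$ lies in $S_j$ and contains all its observed ancestors, so the forms $\lambda_r$ with $r\in T_j$ are unitriangular and hence linearly independent.

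Take a quadruple $\{i,u,v,w\}$ with $u,v,w\in T_j$. If $\lambda_i$ is the zero form, then neither $Z_j$ nor any $\epsilon_t$ with $t\in T_j$ enters $Y_i$, and all three products vanish. Otherwise, suppose the three products agree as polynomials. The quadratic part of $\sigma_{iu}\sigma_{vw}-\sigma_{iv}\sigma_{uw}$ gives

$$
\lambda_i(\omega_{vw}\lambda_u-\omega_{uw}\lambda_v)+\lambda_w(\omega_{iu}\lambda_v-\omega_{iv}\lambda_u)=0.
$$

If $\lambda_i$ is not a multiple of $\lambda_w$, then $\lambda_w$ divides the first bracket. Both brackets must then vanish, so $\omega_{vw}=\omega_{uw}=\omega_{iu}=\omega_{iv}=0$. At least two of $u,v,w$ can play the role of $w$, so all six conditional covariances vanish. Hence a quadruple can violate Assumption 3″ only on the zero set of a non-zero polynomial. This proves the first claim.

For the second claim, suppose that no observed edge joins two blocks. If $i\notin S_j$, no pure child of $Z_j$ is an ancestor of $i$. If $i\in S_j$, charge each observed ancestor of $i$ other than $i$ to the first edge of a path from it to $i$. Charge each non-pure non-ancestor in $S_j$ to an extra edge into that node. These are distinct extra edges into $S_j$, so at least three nodes of $S_j\setminus\{i\}$ remain uncharged, as required. □

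*Proof of Theorem 5.* Changing the units of $Y'$ preserves its graph and Assumption 3″. By the quantile argument of Step 3, we may therefore assume $\Sigma=\Sigma'$. In the linear case no change is needed.

By faithfulness, two nodes are correlated exactly when they have a common ancestor. As every observed node has a latent parent, this is the same as having a common latent ancestor. The nodes correlated with a member of $T_j$ are thus the observed descendants of $Z_j$, which are pairwise correlated. A node with two latent ancestors is correlated with a pure child of each, and these are uncorrelated. Hence $\Sigma$ determines $\bigcup_jT_j$, and correlation splits this union into the sets $T_j$. It follows that $l=l'$ and, after relabeling, that $T_j=T_j'$ and that $Z_j$ and $Z_j'$ have the same observed descendants.

Fix $j$ and use the notation of (3). If $i$ does not descend from $Z_j$, then $\lambda_i=\lambda_i'=0$. If it does, then $\lambda_i\neq0$ by faithfulness. In the first model, take three pure children $u,v,w$ of $Z_j$ that are not ancestors of $i$. The quadruple $\{i,u,v,w\}$ is independent given $Z$, so all its tetrad products equal $\lambda_i\lambda_u\lambda_v\lambda_w\neq0$. By Assumption 3″, it is independent given $Z'$ in the second model. Eq. (3) now gives $\lambda_r'\lambda_s'=\lambda_r\lambda_s$ for all six pairs, so the four ratios $\lambda_r'/\lambda_r$ are all $1$ or all $-1$.

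Any four pure children of $Z_j$ form such a quadruple. The sign is therefore constant on the pure children, and hence on all descendants. After flipping $Z_j'$ if necessary, $\lambda'=\lambda$. As this holds for every $j$, the Gaussian vectors $(Y,Z)$ and $(Y',Z')$ have the same law. By faithfulness, the graphs are Markov equivalent.

Finally, let all $\epsilon_i$ have variance $s^2$. We follow Chen et al. (2019). Let $K$ be a proper subset of the observed nodes that contains the observed parents of its members. For $i\notin K$, the noise $\epsilon_i$ is independent of $(Z,Y_K,Y_i-\epsilon_i)$, so

$$
\mathrm{var}(Y_i\mid Z,Y_K)=s^2+\mathrm{var}\Big(\sum_{k\notin K}a_{ki}Y_k\;\Big|\;Z,Y_K\Big).
$$

The covariance matrix of $(Y,Z)$ is non-singular, so the last term vanishes exactly when all observed parents of $i$ lie in $K$. Such a node exists by acyclicity. Any minimizer of the left-hand side therefore has all its observed parents in $K$, and regressing it on $(Z,Y_K)$ gives its coefficients. Start with $K=\emptyset$ and add one minimizer at a time. This procedure uses only the common law of $(Y,Z)$ and is valid in both models, so their coefficients agree. □
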